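\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\normSup}[1]{\lVert#1\rVert_{\infty}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\KL}{\mathcal{KL}}
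\newcommand{\PD}{\mathcal{PD}}

\title{A Short Proof of Small-Covariance Noise-to-State Stability for Stochastic Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Cui, Jiang, and Sontag on gradient flows perturbed by noise of time-varying covariance. For a coercive objective with Lipschitz gradient and a bounded diffusion field, the theorem states that the $\Kcal_\infty$, $\Kcal$, and positive-definite versions of the Polyak--\L{}ojasiewicz (PL) condition imply, respectively, noise-to-state stability (NSS), small-covariance NSS, and integral NSS. The first two properties are obtained from one exponential moment of the suboptimality, and the third from the expectation of its square root. No decomposition of trajectories and no earlier stability theorem is needed, and all comparison functions are given by formulas. It is also shown, by a scalar example, that the general Lyapunov criterion on which the original proof rests is false as stated. The present argument therefore also closes a gap.
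\end{abstract}

\section{Introduction}
Gradient methods usually run on gradients that have been measured or sampled. The resulting errors do not die out, so the question is how close to the optimum the iterates stay for a given level of noise. For deterministic errors, this question is formalized by input-to-state stability \cite{Son89}. For white noise of unknown covariance, the corresponding notions are noise-to-state stability (NSS) \cite{DKW01} and its integral variant \cite{Ito20}.

The answer depends on how the size of the gradient controls the suboptimality. The Polyak--\L{}ojasiewicz (PL) condition \cite{Pol63} is the inequality $\norm{\nabla\Jcal}\ge\mu(\Jcal-\Jcal^*)$ with $\mu$ a multiple of the square root. More general functions $\mu$, including bounded ones, are needed for continuous-time linear quadratic control \cite{CJS24} and for logistic regression \cite{CJS25}; see \cite{Son26} for a recent account. The main theorem of Cui, Jiang, and Sontag \cite[Theorem~4.1]{CJS25} matches three classes of functions $\mu$ with three stability properties of the overdamped Langevin diffusion. Class $\Kcal_\infty$ gives NSS, class $\Kcal$ gives small-covariance NSS, and positive definiteness gives integral NSS.

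When a Lyapunov function decays at a linear rate \cite{DKW01}, or at a convex $\Kcal_\infty$ rate \cite[Theorem~3.6]{MC14}, NSS follows from a differential inequality for its expectation. Here the rate is $\mu^2$, which may be bounded or grow slowly, and that method does not apply directly. The argument in \cite{CJS25}, the only one known to us, passes through a general Lyapunov criterion for small-covariance NSS \cite[Theorem~3.1]{CJS25}. It treats the trajectory up to its first entry into a sublevel set by a five-step lemma, obtains a $\KL$ bound from \cite[Proposition~2.5]{LSW96}, and then sums over an infinite sequence of exits and re-entries. The integral statement is taken from \cite{Ito20}.

In this paper, we prove the whole theorem from two moment estimates, using only It\^o's formula, Fatou's lemma, and the inequalities of Jensen and Markov. The point is that, along a gradient system, the same quantity $\norm{\nabla\Jcal}^2$ governs both the dissipation and the quadratic variation of $\Jcal$. Hence a suitable exponential of $\Jcal$ decays at a \emph{linear} rate, even when $\mu$ is bounded. Exponential Lyapunov functions are a classical device, used by Hajek \cite{Haj82} for sequences with negative drift and by Roberts and Tweedie \cite{RT96} for Langevin diffusions. What we add is a choice of the reference level, depending on the time horizon, for which this one estimate yields the transient bound and the noise gain together. For integral NSS, we average the dissipation over time, as is customary in nonconvex stochastic optimization \cite{GL13}.

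Some control of the quadratic variation is indispensable. Pemantle and Rosenthal \cite{PR99} showed in discrete time that negative drift alone does not keep moments bounded. In the same spirit, we give a counterexample to the general criterion \cite[Theorem~3.1]{CJS25}. That criterion is therefore replaced here by Lemma~\ref{lm:exp}, which has one more hypothesis. The hypothesis holds automatically in the setting of the main theorem, which is proved at full strength.

Section~2 fixes notation. Section~3 recalls the stability notions and proves the two estimates, and Section~4 deduces the main theorem. Section~5, which is not needed for the proof, contains the counterexample. Section~6 gives concluding remarks.

\section{Notations and Facts}
\subsection{Notations}
We write $\R_+=[0,\infty)$, $\norm{\cdot}$ for the Euclidean and spectral norms, $\normF{\cdot}$ for the Frobenius norm, and $\normSup{\cdot}$ for the essential supremum of $\norm{\cdot}$ over time. The identity function is $\mathrm{Id}$. All processes live on a filtered probability space satisfying the usual conditions.

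\subsection{Notions of Comparison Functions}
A function $\alpha:\R_+\to\R_+$ belongs to $\PD$ if it vanishes exactly at $0$. It belongs to $\Kcal$ if it is also continuous and strictly increasing, and to $\Kcal_\infty$ if it is moreover unbounded. The class $\Kcal_{[0,d)}$ is the analogue of $\Kcal$ on $[0,d)$. The inverse of $\alpha\in\Kcal$ is defined on $[0,\sup\alpha)$. Finally, $\beta\in\KL$ means that $\beta(\cdot,t)\in\Kcal$ for each $t\ge0$ and that $\beta(v,t)\downarrow0$ as $t\to\infty$ for each $v\ge0$.

\subsection{Useful Facts}
The following fact is standard.

\begin{lemma}\label{lm:super}
An It\^o process $(Y_s)_{0\le s\le t}$ that has a deterministic initial value, has nonpositive drift, and is bounded below by a constant is a supermartingale.
\end{lemma}
\begin{proof}
If the stopping times $\tau_j$ localize the martingale part, then $\E[Y_{u\wedge\tau_j}\mid\mathcal F_s]\le Y_{s\wedge\tau_j}$ for $s\le u$. Let $j\to\infty$ and apply Fatou's lemma.
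\end{proof}

\section{Preliminaries of Noise-to-State Stability}
\subsection{Nonlinear Stochastic Systems}
On an open set $\Scal\subset\R^n$, consider
\begin{align}\label{eq:system}
\de\chi(t)=f(\chi(t))\,\de t+g(\chi(t))\Sigma(t)\,\de B(t),
\end{align}
with a deterministic initial state. Here $B$ is a standard $m$-dimensional Brownian motion, $f:\Scal\to\R^n$ and $g:\Scal\to\R^{n\times m}$ are locally Lipschitz, and the input $\Sigma:\R_+\to\R^{m\times m}$ is Borel and locally essentially bounded. A unique strong solution exists up to an explosion time \cite[Ch.~5]{KS91}. By It\^o's formula, for $\Vcal$ of class $\mathcal C^2$ the drift of $\Vcal(\chi(t))$ is $\Lcal[\Vcal](\chi(t),\Sigma(t))$, where
\[
\Lcal[\Vcal](\cdot,\Theta)=\nabla\Vcal^\top f+\tfrac12\mathrm{Tr}\big(\Theta^\top g^\top\nabla^2\Vcal\,g\,\Theta\big).
\]

\subsection{Notions of Noise-to-State Stability}
Stability is measured with respect to a nonempty compact target set $\Acal\subset\Scal$. In \cite{CJS25} the target is a single equilibrium, and the definitions below are then the ones used there.

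\begin{definition}[Size Function]
A size function is a $\mathcal C^2$ function $\Vcal:\Scal\to\R_+$ that vanishes exactly on $\Acal$ and is coercive, meaning that its sublevel sets are compact.
\end{definition}

We abbreviate $\Vcal(\chi(t))$ to $\Vcal_t$, and do the same for other functions of the state.

\begin{definition}[NSS, scNSS, and iNSS]\label{def:nss}
System \eqref{eq:system} is small-covariance NSS (scNSS) if there are a size function $\Vcal$ and $d>0$ with the following property. For each $\epsilon\in(0,1)$ there are $\beta\in\KL$ and $\gamma\in\Kcal_{[0,d)}$ such that
\begin{align}\label{eq:nss}
\Prob\big\{\Vcal_t\le\beta(\Vcal_0,t)+\gamma(\normSup{\Sigma\Sigma^\top})\big\}\ge1-\epsilon
\end{align}
for all $t\ge0$, all initial states, and all inputs with $\normSup{\Sigma\Sigma^\top}<d$. It is NSS if this holds with $d=\infty$. It is integral NSS (iNSS) if there is a size function $\Vcal$ such that, for each $\epsilon\in(0,1)$, some $\beta\in\KL$ and $\gamma\in\Kcal$ satisfy
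\begin{align}\label{eq:inss}
\Prob\Big\{\Vcal_t\le\beta(\Vcal_0,t)+\int_0^t\gamma(\norm{\Sigma(s)\Sigma(s)^\top})\,\de s\Big\}\ge1-\epsilon
\end{align}
for all $t\ge0$, all initial states, and all inputs.
\end{definition}

\subsection{Moment Estimates for Lyapunov Functions}
Both estimates start from a dissipation inequality.

\begin{assumption}\label{ass:diss}
There are a size function $\Vcal$, a continuous function $D:\Scal\to\R_+$ that is positive wherever $\Vcal$ is, and $\rho\in\Kcal$ such that
\[
\Lcal[\Vcal](\xi,\Theta)\le-D(\xi)+\rho(\norm{\Theta\Theta^\top}),\qquad\forall\,\xi\in\Scal,\ \Theta\in\R^{m\times m}.
\]
\end{assumption}

Put $a(t)=\int_0^t\rho(\norm{\Sigma(s)\Sigma(s)^\top})\,\de s$. Assumption~\ref{ass:diss} excludes explosion by the usual argument \cite[Ch.~3]{Kha12}. Indeed, if $\tau_N$ is the first time $\Vcal_s$ reaches $N>\Vcal_0$, then $N\,\Prob\{\tau_N\le t\}\le\E\Vcal_{t\wedge\tau_N}\le\Vcal_0+a(t)$, so $\tau_N\to\infty$ almost surely.

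The first estimate gives NSS and scNSS.

\begin{lemma}\label{lm:exp}
Under Assumption~\ref{ass:diss}, suppose that for some $\alpha\in\Kcal$ and $\kappa>0$,
\begin{align}\label{eq:extra}
D\ge\alpha(\Vcal)\qquad\text{and}\qquad\norm{g^\top\nabla\Vcal}^2\le\kappa D\qquad\text{on }\Scal.
\end{align}
Let $\beta_1(\cdot,t)=(\mathrm{Id}+\frac t4\alpha)^{-1}$. Then $\beta_1\in\KL$. Moreover, if $\normSup{\Sigma\Sigma^\top}\le\sigma$ and $4\rho(\sigma)<\sup\alpha$, then for all $t\ge0$ and $\epsilon\in(0,1)$,
\begin{align}\label{eq:tail}
\Prob\Big\{\Vcal_t\le\beta_1(\Vcal_0,t)+\alpha^{-1}(4\rho(\sigma))+\kappa\sigma\log\frac3\epsilon\Big\}\ge1-\epsilon.
\end{align}
\end{lemma}
\begin{proof}
The function $\mathrm{Id}+\frac t4\alpha$ is of class $\Kcal_\infty$ and grows with $t$, and $t\,\alpha(\beta_1(v,t))\le4v$. Hence $\beta_1\in\KL$.

We may assume $\sigma>0$, since the case $\sigma=0$ follows by letting $\sigma\downarrow0$. Fix $t$, and define the constants
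\[
\theta=\kappa\sigma,\qquad r=\beta_1(\Vcal_0,t)+\alpha^{-1}(4\rho(\sigma)),\qquad k=\frac{\alpha(r)}{4\theta}.
\]
Since $r$ is at least as large as each of its two summands,
\begin{align}\label{eq:choice}
\Vcal_0\le r+k\theta t\qquad\text{and}\qquad\rho(\sigma)\le k\theta.
\end{align}
Let $W=e^{\Vcal/\theta}$. For $\norm{\Theta\Theta^\top}\le\sigma$, the chain rule and \eqref{eq:extra} give
\begin{align}\label{eq:LW}
\Lcal[W]=\frac W\theta\Big(\Lcal[\Vcal]+\frac{\norm{\Theta^\top g^\top\nabla\Vcal}^2}{2\theta}\Big)
\le\frac W\theta\Big(\rho(\sigma)-\frac D2\Big)
\le W\Big(k-\frac{\alpha(\Vcal)}{2\theta}\Big).
\end{align}
The right side is at most $-kW$ where $\Vcal\ge r$, and at most $kW$ where $\Vcal<r$. In both cases,
\[
\Lcal[W]\le-kW+2ke^{r/\theta}.
\]
Thus $e^{ks}(W_s-2e^{r/\theta})$ has nonpositive drift, and it is bounded below on $[0,t]$. By Lemma~\ref{lm:super} and \eqref{eq:choice},
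\[
\E\,e^{\Vcal_t/\theta}\le e^{\Vcal_0/\theta-kt}+2e^{r/\theta}\le3e^{r/\theta}.
\]
Markov's inequality now yields $\Prob\{\Vcal_t>r+\theta\log(3/\epsilon)\}\le\epsilon$, which is \eqref{eq:tail}.
\end{proof}

The second estimate gives iNSS and does not need \eqref{eq:extra}.

\begin{lemma}\label{lm:sqrt}
Under Assumption~\ref{ass:diss}, let
\[
\nu(t)=\sup_{\xi\in\Scal}\frac{\sqrt{\Vcal(\xi)}}{1+\Vcal(\xi)+tD(\xi)},\qquad\beta_2(v,t)=\sqrt v\,(1+4v)\,\nu(t).
\]
Then $\beta_2\in\KL$, and for all $t\ge0$,
\begin{align}\label{eq:sqrt}
\E\sqrt{\Vcal_t}\le\sqrt{\beta_2(\Vcal_0,t)}+2\sqrt{a(t)}.
\end{align}
\end{lemma}
\begin{proof}
The function $\nu$ is positive, finite, and nonincreasing. For $\delta\in(0,1)$, the quotient defining it is at most $\delta$ outside the compact set $\{\delta^2\le\Vcal\le\delta^{-2}\}$. On that set $D$ has a positive lower bound, so the quotient tends to zero uniformly as $t\to\infty$. Hence $\nu(t)\to0$ and $\beta_2\in\KL$.

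Fix $t$ and let $s\in[0,t]$. By Lemma~\ref{lm:super}, both $Y_s=\Vcal_s+a(t)-a(s)$ and $Y_s+\int_0^sD_u\,\de u$ are nonnegative supermartingales. By Jensen's inequality, so is $\sqrt{Y_s}$. Therefore,
\begin{align}
\E\Vcal_s+\int_0^s\E D_u\,\de u&\le\Vcal_0+a(t),\label{eq:budget}\\
\E\sqrt{\Vcal_t}-\sqrt{a(t)}&\le\E\sqrt{\Vcal_s}.\label{eq:monotone}
\end{align}
If $a(t)\ge\Vcal_0$, then \eqref{eq:monotone} with $s=0$ proves \eqref{eq:sqrt}. Otherwise, insert $\sqrt{\Vcal_s}\le\nu(t)(1+\Vcal_s+tD_s)$ into \eqref{eq:monotone} and average over $s\in[0,t]$ (for $t=0$, take $s=0$). By \eqref{eq:budget},
\[
\E\sqrt{\Vcal_t}-\sqrt{a(t)}\le\nu(t)\big(1+2\Vcal_0+2a(t)\big)\le\nu(t)(1+4\Vcal_0).
\]
By \eqref{eq:monotone} with $s=0$, the left side is also at most $\sqrt{\Vcal_0}$. It is therefore at most the geometric mean of these two bounds, which is $\sqrt{\beta_2(\Vcal_0,t)}$.
\end{proof}

\section{NSS for Stochastic Gradient Dynamics}
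\subsection{Overdamped Langevin Diffusion and PL Conditions}
Let $\Jcal$ be an objective function on an open set $\Zcal\subset\R^n$, and let $G:\Zcal\to\R^{n\times n}$ be locally Lipschitz. The overdamped Langevin diffusion is the following instance of \eqref{eq:system}:
\begin{align}\label{eq:langevin}
\de z(t)=-\nabla\Jcal(z(t))\,\de t+G(z(t))\Sigma(t)\,\de B(t).
\end{align}
We keep the standing assumption of \cite{CJS25}.

\begin{assumption}\label{ass:J}
The function $\Jcal$ is of class $\mathcal C^2$, bounded below, and coercive on $\Zcal$.
\end{assumption}

Then $\Jcal$ attains its minimum $\Jcal^*$, and $\Jcal-\Jcal^*$ is a size function whose target is the set of minimizers. In \cite{CJS25} this set is implicitly a single point, as it must be for stability with respect to a point, since every minimizer is an equilibrium when $\Sigma=0$. Our proof is the same whether or not the minimizer is unique.

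\begin{definition}[Generalized PL Conditions]
The $\Kcal_\infty$-PL, $\Kcal$-PL, and $\PD$-PL conditions require that
\[
\norm{\nabla\Jcal(z)}\ge\mu(\Jcal(z)-\Jcal^*),\qquad\forall z\in\Zcal,
\]
for some $\mu$ in $\Kcal_\infty$, $\Kcal$, and $\PD$, respectively.
\end{definition}

\subsection{Robustness Analysis}
We can now prove the main theorem, which is \cite[Theorem~4.1]{CJS25}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:J}, suppose that $\nabla\Jcal$ is $L$-Lipschitz and that $\normF{G}\le K_G$ on $\Zcal$. Then:
\begin{enumerate}
\item under the $\Kcal_\infty$-PL condition, system \eqref{eq:langevin} is NSS;
\item under the $\Kcal$-PL condition, system \eqref{eq:langevin} is scNSS and iNSS;
\item under the $\PD$-PL condition, system \eqref{eq:langevin} is iNSS.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $L,K_G>0$. Take $\Vcal=\Jcal-\Jcal^*$ and $D=\norm{\nabla\Jcal}^2$. Since $\norm{\nabla^2\Jcal}\le L$ and $\normF{G\Theta}^2\le K_G^2\norm{\Theta\Theta^\top}$,
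\[
\Lcal[\Vcal]\le-D+\tfrac12LK_G^2\norm{\Theta\Theta^\top}.
\]
Each of the three PL conditions makes $D$ positive wherever $\Vcal$ is. Hence Assumption~\ref{ass:diss} holds with $\rho(\sigma)=\frac12LK_G^2\sigma$. By Lemma~\ref{lm:sqrt} and Markov's inequality, with probability at least $1-\epsilon$,
\[
\Vcal_t\le\frac{\big(\sqrt{\beta_2(\Vcal_0,t)}+2\sqrt{a(t)}\big)^2}{\epsilon^2}
\le\frac{2}{\epsilon^2}\beta_2(\Vcal_0,t)+\frac{4LK_G^2}{\epsilon^2}\int_0^t\norm{\Sigma(s)\Sigma(s)^\top}\,\de s.
\]
This is \eqref{eq:inss}, so the system is iNSS in all three cases.

If $\mu\in\Kcal$, then \eqref{eq:extra} holds with $\alpha=\mu^2$ and $\kappa=K_G^2$. Lemma~\ref{lm:exp} gives \eqref{eq:nss} with
\begin{align}\label{eq:gains}
\beta=\beta_1,\qquad\gamma(\sigma)=\mu^{-1}\big(K_G\sqrt{2L\sigma}\big)+K_G^2\sigma\log\frac3\epsilon,\qquad d=\frac{\sup\mu^2}{2LK_G^2}.
\end{align}
Hence the system is scNSS. If $\mu\in\Kcal_\infty$, then $d=\infty$ and the system is NSS.
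\end{proof}

\begin{remark}
In \eqref{eq:gains}, the transient bound does not depend on $\epsilon$, and the gain grows like $\log(1/\epsilon)$. The gain stated in \cite{CJS25} grows like $1/\epsilon$.
\end{remark}

\begin{remark}
The theorem does not prescribe $d$, but the argument in \cite{CJS25} aims at any $d<2\sup\mu^2/(LK_G^2)$. A change of constants in Lemma~\ref{lm:exp} gives this range as well. For $\delta\in(0,\frac12)$ and $0<\rho(\sigma)<(1-2\delta)\sup\alpha$, take
\[
\theta=\frac{\kappa\sigma}{2\delta},\qquad r=(\mathrm{Id}+\delta t\alpha)^{-1}(\Vcal_0)+\alpha^{-1}\Big(\frac{\rho(\sigma)}{1-2\delta}\Big),\qquad k=\frac{\delta\alpha(r)}\theta.
\]
Then \eqref{eq:LW} becomes $\Lcal[W]\le\frac W\theta\big(\rho(\sigma)-(1-\delta)\alpha(\Vcal)\big)\le-kW+(\delta^{-1}-1)ke^{r/\theta}$. As before, $\E W_t\le\delta^{-1}e^{r/\theta}$, so $\Vcal_t\le r+\theta\log\frac1{\delta\epsilon}$ with probability at least $1-\epsilon$.
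\end{remark}

\section{A Counterexample to the General Lyapunov Criterion}
Theorem~3.1 of \cite{CJS25} asserts that \eqref{eq:system} is scNSS whenever a size function satisfies
\begin{align}\label{eq:criterion}
\Lcal[\Vcal](\xi,\Theta)\le-\alpha(\Vcal(\xi))+\rho(\norm{\Theta\Theta^\top})
\end{align}
with $\alpha,\rho\in\Kcal$, even if only for small $\Theta$. We show that this fails, so the second condition in \eqref{eq:extra} cannot be dropped from Lemma~\ref{lm:exp}. In the example, two noise channels cancel at a distant level selected by the input. Strong noise carries the state toward that level, where the noise is weak and the bounded drift brings the state back only slowly.

\begin{theorem}\label{thm:counter}
Let $\Scal=\R$, $m=2$, and
\[
w(x)=\sqrt{1+x^2},\qquad f=-w',\qquad g=\big(w,\ w^{3/2}\big).
\]
Then $\Vcal=w-1$ satisfies \eqref{eq:criterion} for all $\Theta$, with $\alpha(h)=1-(1+h)^{-2}$ and $\rho=\mathrm{Id}$. However, system \eqref{eq:system} is not scNSS.
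\end{theorem}
\begin{proof}
We have $(w')^2=1-w^{-2}=\alpha(\Vcal)$, $w''=w^{-3}$, and $\norm g^2\le2w^3$, which gives \eqref{eq:criterion}.

For $\sigma>0$ and $\ell>4$, start at $\chi(0)=0$ and apply the constant input
\[
\Sigma=\sqrt\sigma\begin{pmatrix}1&0\\-\ell^{-1/2}&0\end{pmatrix},\qquad\norm{\Sigma\Sigma^\top}\le2\sigma.
\]
The system becomes $\de\chi=f(\chi)\,\de t+b(\chi)\,\de B_1$, where $b=\sqrt\sigma\,w\,(1-\sqrt{w/\ell})$.

Step 1: the solution stays in $I=\{w\le\ell\}=[-x_\ell,x_\ell]$. Let $\psi(x)=\max\{|x|-x_\ell,0\}^3$. We have $f\psi'\le0$, and $b$ is smooth with $b(\pm x_\ell)=0$. Hence, for $N>x_\ell$, there is a constant $C_N$ with $\Lcal[\psi]\le C_N\psi$ on $[-N,N]$. If $\tau$ is the exit time from $(-N,N)$, then It\^o's formula and Gronwall's inequality give $\E\psi(\chi(t\wedge\tau))=0$ for all $t$. The claim follows by continuity of the paths.

Step 2: there is a constant $C$, depending on $\sigma$ but not on $\ell$, such that
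\begin{align}\label{eq:escape}
\sup_{t\ge0}\Prob\{w(\chi(t))>\ell/4\}\ge\frac1{1+C}.
\end{align}
Put $\lambda=16/\sigma$, $C=\sinh(\lambda\pi/2)$, and $U(x)=\int_0^x\sinh(\lambda\arctan y)\,\de y$. Then $|U'|\le C$ and $U''=\lambda w^{-2}\cosh(\lambda\arctan x)>0$. Since $|f|\le1$, we have $\Lcal[U]\ge-C$ everywhere. Where $w\le\ell/4$, we have $b^2\ge\sigma w^2/4$, and so
\[
\Lcal[U]\ge-|\sinh(\lambda\arctan x)|+2\cosh(\lambda\arctan x)\ge1.
\]
By Step 1 and It\^o's formula, for every $T>0$,
\[
\max_IU\ge\E U(\chi(T))\ge\int_0^T\Big(1-(1+C)\,\Prob\{w(\chi(t))>\ell/4\}\Big)\de t.
\]
Dividing by $T$ and letting $T\to\infty$ proves \eqref{eq:escape}.

Step 3: suppose that the system is scNSS, with some size function $\tilde\Vcal$ and threshold $d$. Fix $\sigma<d/2$ and then $\epsilon<1/(1+C)$, and let $\beta,\gamma$ be as in Definition~\ref{def:nss}. For all $\ell$ and $t$, the state $\chi(t)$ lies with probability at least $1-\epsilon$ in the compact set $\{\tilde\Vcal\le\beta(\tilde\Vcal(0),0)+\gamma(2\sigma)\}$. This set does not depend on $\ell$, so it is contained in $\{w\le\ell/4\}$ for large $\ell$. This contradicts \eqref{eq:escape}.
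\end{proof}

\begin{remark}
The proof of \cite[Theorem~3.1]{CJS25} uses the decomposition $[0,\infty)=\bigcup_i[q_i,q_{i+1})$, where $q_2,q_3,\dots$ are the successive entry and exit times of one and the same sublevel set. This requires $q_i\to\infty$. A diffusion that is nondegenerate across the boundary, however, visits both sides immediately after reaching it, so that $q_2=q_3=\cdots$ almost surely.
\end{remark}

\section{Conclusions}
We proved that the three generalized PL conditions yield NSS, small-covariance NSS, and integral NSS of the overdamped Langevin diffusion, by estimating an exponential and the square root of the suboptimality. The exponential estimate uses the fact that the quadratic variation of the objective is dominated by its dissipation, and the example shows that a dissipation inequality alone does not imply small-covariance NSS. The extensions in \cite{CJS25} to state-dependent step sizes and to underdamped dynamics also invoke the general criterion and have not been re-examined here. Lemma~\ref{lm:exp} can take the place of that criterion wherever \eqref{eq:extra} holds.

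\end{document}
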